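\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\concat}{concat}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\batchm}{batchm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\toP}{\overset{P}{\longrightarrow}}
\newcommand{\toD}{\overset{d}{\longrightarrow}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{Infinite Width Graph Neural Networks\\ via a Random Directional Derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
This work gives a short proof of the infinite width limits of \citet{cob}: the
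Gaussian Process and the Neural Tangent Kernel of the standard, the
Skip-Concatenate and the Graph Attention Neural Network. Differentiating a
network in an independent Gaussian direction produces a second forward pass,
whose conditional covariance is the empirical tangent kernel. The Law of Large
Numbers shows that this pass has a Gaussian limit, and that alone forces the
kernel to converge. All six limits therefore follow from one induction on a Gram
matrix of fixed size, with no products of Jacobians, no backward pass and no
Tensor Programs. Widths and numbers of heads may grow at any relative rates, the
adjacency and feature matrices are arbitrary, and the nonlinearities and their
derivatives only need Gaussian second moments. Some of the published formulas
need corrections, which are listed in Section~\ref{related}.
\end{abstract}

\tableofcontents

\section{Introduction}\label{intro}
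Two kernels describe a wide Neural Network at initialization. Its output is close
to a Gaussian Process (GP) \citep{neal,lee,matthews}, and the Gram matrix of its
parameter gradients is close to the Neural Tangent Kernel (NTK) \citep{jacot}.
The main result of \citet[Theorems 3.3--3.8]{cob} identifies both kernels at node
level for three architectures: the Graph Neural Network (GNN) of \citet{kipf}, a
GNN with Skip-Concatenate Connections, and GAT*, a variant of the Graph Attention
Network of \citet{gat}.

The contribution of this work is a single elementary proof of that result, in
which the NTK limit is a consequence of the GP argument. The proof uses
Chebyshev's and Markov's inequalities, dominated convergence and characteristic
functions. It relies on no earlier theorem about Neural Networks. It also yields
the GAT* formula with biases, which \citet[Corollary 3.3]{cob} leaves unproved.
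The statements are in Section~\ref{mains} and the complete proofs in
Appendix~\ref{app}.

\subsection{Notation}
Superscripts label layers and heads. Scalar functions act entrywise, and a scalar
added to a matrix is added to every entry. We write $\odot$ and $\otimes$ for the
Hadamard and Kronecker products, $P\oplus R$ for the block diagonal matrix with
blocks $P$ and $R$, $\concat$ for horizontal concatenation, $\vect$ for stacking
columns, and $\one$ for the all-ones vector in $\R^n$. For
$\Omega\in\R^{n\times n}$ and $\Psi\in\R^{n^2\times n^2}$, the entry
$\batchm(\Omega,\Psi)_{ij}$ is the Frobenius product of $\Omega$ with the
$n\times n$ block $(i,j)$ of $\Psi$. Thus a random $n\times n$ matrix $S$ with
finite second moments satisfies
\begin{equation}\label{eq:bm}
\E[S^T\Omega S]=\batchm\bigl(\Omega,\E[\vect(S)\vect(S)^T]\bigr),
\end{equation}
since both sides have entries $\sum_{s,t}\Omega_{st}\E[S_{si}S_{tj}]$.

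\subsection{The Tangent Kernel is the Covariance of a Forward Pass}\label{idea}
Let $\theta$ be the vector of all parameters, with independent $N(0,1)$ entries.
If $F$ is the output of the network and $J=\partial\vect(F)/\partial\theta$, the
empirical NTK is $\widehat\Theta=JJ^T$. Draw an independent copy $\theta'$ of
$\theta$. For every matrix $Y$ computed by the network, let $Y'$ be its derivative
in the direction $\theta'$. Then $\vect(F')=J\theta'$, so at every width
\begin{equation}\label{eq:jvp}
\vect(F')\sim N(0,\widehat\Theta)\qquad\text{conditionally on }\theta.
\end{equation}
On the other hand, $F'$ is computed along with $F$ by the rules
\begin{equation}\label{eq:rules}
(YZ)'=Y'Z+YZ',\qquad \sigma(Y)'=\dot\sigma(Y)\odot Y'.
\end{equation}
In the resulting network for $(F,F')$, each layer multiplies its input by Gaussian
matrices that are independent of that input. This is the situation in which GP
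limits are easy to prove. We find the limit law of $F'$ in this way, and then
recover $\widehat\Theta$ from \eqref{eq:jvp}.

\section{Related Work}\label{related}
\citet{du} introduced the Graph NTK for graph level tasks. At node level,
\citet{niu} derived the GP, and \citet{qin} also give an NTK. More recently,
\citet{ayday} computed GP limits for graph attention and graph transformers.

The shortest earlier proof of an NTK limit that we know is that of
\citet[Appendix A.1]{jacot}, which \citet{cob} adapts to the first two
architectures. After an induction for the GP, it runs a second induction on the
whole empirical NTK of a hidden layer. That matrix grows with the layer, and the
widths are sent to infinity one at a time. For simultaneous limits,
\citet{arora}, \citet{yang2} and \citet{mosig} analyze the backward pass, where
each weight matrix meets a vector that depends on it. For GAT*, \citet{cob}
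expands $JJ^T$ over six lemmas. Four of them take their limits from the Master
Theorem of \citet{yang2} or from \citet{hron}, and a fifth bounds a cross term by
a sum over fourteen indices. The proof below has no second induction and no
backward pass. The attention formula comes from multiplying $2\times2$ block
matrices, and the cross term is a zero block.

The closest idea is due to \citet[Section 3]{he}, who use a Gaussian directional
derivative and observation \eqref{eq:jvp} to build Bayesian ensembles. They take
the convergence of the NTK as known and obtain a GP limit for the derivative. We
use the opposite implication, which we have not seen applied to prove an NTK
limit. The other ingredients also have precedents. Conditioning on the previous
layer and following its Gram matrix is a standard route to GP limits
\citep{daniely,lee,novak,hanin}, and \citet{kim} prove a joint GP limit for a
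network and its input derivatives. The null space argument in
Lemma~\ref{lem:lln} is a simple case of the rank stability idea of \citet{yang1}.
We express it through the multiplicative matrix approximation used in spectral
sparsification \citep{spielman}. Lemma~\ref{lem:mix} is a classical property of
Gaussian mixtures.

\paragraph{Corrections to the printed formulas.}
The statements in \citet{cob} cannot all hold literally. Ours differ from them as
follows.
\begin{enumerate}
\item For the first two architectures, the base case is
$\Theta^1=A(\sigma_w^2X^TX/d_0+\sigma_b^2)A^T$, and $\dot\Lambda^l$ has no summand
$\sigma_b^2$. Both points agree with the calculations in the appendix of that
paper. To check the second, take a two layer GNN with $n=d_2=1$, $X=0$,
$A=\sigma_w=\sigma_b=1$ and $\sigma$ the identity. Then
$\widehat\Theta=1+(\|b^1\|^2+\|W^2\|^2)/d_1\toP3$, while the extra summand gives
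$4$.
\item For GAT*, the printed logit covariance uses
$\begin{psmallmatrix}\Omega&\Omega\\ \Omega&\Omega\end{psmallmatrix}$. This is
right for tied attention vectors. The independent vectors in the definition of
GAT* give $\frac12(\Omega\oplus\Omega)$, a form that also appears in
\citet[Table 1]{ayday}. Moreover, the printed $\Theta^1$ belongs to a first layer
without attention. To see both points, take one attention layer with
$n=d_0=d_1=1$, $A=X=\sigma_w=\sigma_c=1$ and $\sigma_1$ the identity. Its output
$(2H)^{-1/2}\sum_hW^h(c_1^h+c_2^h)$ has variance $1$ and limiting NTK $2$. The
printed values are $4$ and $1$. Theorem~\ref{th:gat} treats the model as defined,
and Corollary~\ref{cor:gat} the variants that have the printed formulas.
\item We normalize every weight matrix $W$ by its fan-in, and take the
expectations defining $\Lambda^l$ and $\dot\Lambda^l$ under the GP of layer $l$.
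The printed Theorem 3.3 repeats Theorem 3.4, so we take its GP claim from its
proof.
\end{enumerate}

\section{Infinite Width Graph Neural Networks}\label{mains}
We first fix the setting and state the two lemmas to which all three
architectures are reduced.

\subsection{Setting and Conditionally Gaussian Vectors}\label{setting}
Fix features $X\in\R^{d_0\times n}$, an arbitrary matrix $A\in\R^{n\times n}$, a
depth $L$, an output dimension $d_L$, and constants $\sigma_w>0$ and
$\sigma_b,\sigma_c\ge0$. All parameters are independent $N(0,1)$.

Each nonlinearity $\sigma$ and its derivative $\dot\sigma$ are Borel functions
that are square integrable under every centered Gaussian law on $\R$. This is the
condition that makes the expectations below finite for every covariance, and it
holds under polynomial or exponential growth. As in \citet{cob}, Jacobians are
formed by the chain rule with $\dot\sigma$. At a kink, such as that of the Relu,
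$\dot\sigma$ may have any value. The proofs use no relation between $\sigma$ and
$\dot\sigma$, so the GP statements need no differentiability: take $\dot\sigma=0$.

Limits are taken along any sequence in which all hidden widths
$d_1,\dots,d_{L-1}$ and all numbers of heads tend to infinity. As the sequence is
arbitrary, the approximation errors are uniformly small once all these numbers
are large. Their iterated upper limits therefore vanish too, which covers
successive limits in any order.

\begin{definition}[Infinite width kernels]
A network with output $F^L\in\R^{d_L\times n}$ and empirical NTK $\widehat\Theta$
\emph{has GP kernel $K$ and NTK $\Theta$} if
\[
\vect(F^L)\toD N(0,K\otimes I_{d_L})
\qquad\text{and}\qquad
\widehat\Theta\toP\Theta\otimes I_{d_L}.
\]
\end{definition}

For positive semidefinite matrices of fixed size, possibly random, write
$\widehat C\approx C$ if
\[
\mathbb P\bigl(e^{-\varepsilon}C\preceq\widehat C\preceq e^{\varepsilon}C\bigr)
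\longrightarrow1\qquad\text{for every }\varepsilon>0,
\]
where $\preceq$ compares quadratic forms. This relation is transitive and is
preserved by $+$ and $\oplus$. For a fixed matrix $C$ it implies
$\widehat C\toP C$. It also keeps track of the null space of $C$, so singular
covariances and discontinuous $\dot\sigma$ will need no separate treatment.

\begin{lemma}[Law of Large Numbers]\label{lem:lln}
Let $C\in\R^{k\times k}$ be fixed, let $\widehat C\approx C$, and let
$z_1,\dots,z_m$ be i.i.d.\ $N(0,\widehat C)$ given $\widehat C$, with
$m\to\infty$. If $\Phi$ is a matrix valued Borel function on $\R^k$ that is square
integrable under $N(0,2C)$, then
\[
\frac1m\sum_{i=1}^m\Phi(z_i)^T\Phi(z_i)\approx\E\bigl[\Phi(z)^T\Phi(z)\bigr],
\qquad z\sim N(0,C).
\]
\end{lemma}

\begin{lemma}[Gaussian mixtures]\label{lem:mix}
Let $y$ be a random vector of fixed dimension with law $N(0,\widehat\Sigma)$ given
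$\widehat\Sigma$. If $y\toD N(0,\Sigma)$ for a fixed matrix $\Sigma$, then
$\widehat\Sigma\toP\Sigma$.
\end{lemma}

\noindent Both lemmas are proved in \ref{app:lemmas}.

\subsection{Graph Neural Networks}
\begin{definition}[GNN]
Let $G^0=X$ and, with $W^l\in\R^{d_l\times d_{l-1}}$ and $b^l\in\R^{d_l}$,
\[
F^l=\Bigl(\frac{\sigma_w}{\sqrt{d_{l-1}}}W^lG^{l-1}+\sigma_bb^l\one^T\Bigr)A^T,
\qquad G^l=\sigma(F^l).
\]
\end{definition}

\begin{theorem}[GNN GP and NTK]\label{th:gnn}
The GNN has GP kernel $K^L$ and NTK $\Theta^L$, where
$\Lambda^0=\frac{\sigma_w^2}{d_0}X^TX+\sigma_b^2$, $K^1=\Theta^1=A\Lambda^0A^T$
and, for $l\ge1$ and $u\sim N(0,K^l)$,
\begin{gather}
\Lambda^l=\sigma_w^2\E[\sigma(u)\sigma(u)^T]+\sigma_b^2,\qquad
\dot\Lambda^l=\sigma_w^2\E[\dot\sigma(u)\dot\sigma(u)^T],\label{eq:lam}\\
K^{l+1}=A\Lambda^lA^T,\qquad
\Theta^{l+1}=A\bigl(\Lambda^l+\dot\Lambda^l\odot\Theta^l\bigr)A^T.\label{eq:rec}
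\end{gather}
\end{theorem}

\noindent The case $A=I_n$ is the Fully-Connected Network. The full proof is in
\ref{app:gnn}.

\begin{proof}[Proof sketch]\renewcommand{\qedsymbol}{}
Given the previous layer, the rows of $\concat(F^l,(F^l)')$ are i.i.d.\ Gaussian.
Lemma~\ref{lem:lln} shows by induction that their covariance is
$\approx K^l\oplus\Theta^l$. At the output, the first block gives the GP, and the
second gives the NTK by \eqref{eq:jvp} and Lemma~\ref{lem:mix}.
\end{proof}

\subsection{Skip-Concatenate Graph Neural Network}
\begin{definition}[Skip-Concatenate GNN]
Let $F^1$ be as in the GNN and, with $W^{l+1}\in\R^{d_{l+1}\times2d_l}$,
\[
G^l=\begin{pmatrix}\sigma(F^l)\\F^l\end{pmatrix},\qquad
F^{l+1}=\Bigl(\frac{\sigma_w}{\sqrt{2d_l}}W^{l+1}G^l+\sigma_bb^{l+1}\one^T\Bigr)A^T.
\]
\end{definition}

\begin{theorem}[Skip-Concatenate GP and NTK]\label{th:skip}
Theorem~\ref{th:gnn} holds for this network with \eqref{eq:lam} replaced by
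\[
\Lambda^l=\frac{\sigma_w^2}{2}\bigl(\E[\sigma(u)\sigma(u)^T]+K^l\bigr)+\sigma_b^2,
\qquad
\dot\Lambda^l=\frac{\sigma_w^2}{2}\bigl(\E[\dot\sigma(u)\dot\sigma(u)^T]+1\bigr).
\]
\end{theorem}

\noindent See \ref{app:skip} for the proof.

\subsection{Graph Attention Neural Network}
\begin{definition}[GAT*]
Let $G^0=X$. Layer $l$ has $H$ heads, where $H$ may depend on $l$. Head $h$ has
parameters $W^{l,h}\in\R^{d_l\times d_{l-1}}$ and
$c_1^{l,h},c_2^{l,h}\in\R^{d_{l-1}}$. With nonlinearities $\sigma_1,\sigma_2$,
\begin{gather*}
M^{l,h}_{ij}=A_{ij}\frac{\sigma_c}{\sqrt{2d_{l-1}}}
\Bigl((c_1^{l,h})^TG^{l-1}_{\cdot i}+(c_2^{l,h})^TG^{l-1}_{\cdot j}\Bigr),\\
F^l=\frac{\sigma_w}{\sqrt{Hd_{l-1}}}\sum_{h=1}^HW^{l,h}G^{l-1}\sigma_1(M^{l,h}),
\qquad G^l=\sigma_2(F^l).
\end{gather*}
\end{definition}

Let $J_A=\diag(\vect(A))\concat(\one\otimes I_n,I_n\otimes\one)$. For
$p,q\in\R^n$, the vector $J_A\binom pq$ is the vectorization of the matrix with
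entries $A_{ij}(p_i+q_j)$. For positive semidefinite $\Omega$ put
\begin{gather*}
\gamma_A(\Omega)=\tfrac12J_A(\Omega\oplus\Omega)J_A^T,\\
\psi(\Omega)=\E[\sigma_1(w)\sigma_1(w)^T],\qquad
\dot\psi(\Omega)=\E[\dot\sigma_1(w)\dot\sigma_1(w)^T],\qquad
w\sim N\bigl(0,\sigma_c^2\gamma_A(\Omega)\bigr).
\end{gather*}

\begin{theorem}[GAT* GP and NTK]\label{th:gat}
GAT* has GP kernel $K^L$ and NTK $\Theta^L$, where $\Lambda^0=X^TX/d_0$,
$\Xi^0=0$ and, for $l\ge0$,
\begin{align*}
K^{l+1}&=\batchm\bigl(\sigma_w^2\Lambda^l,\psi(\Lambda^l)\bigr),\\
\Theta^{l+1}&=K^{l+1}
+\batchm\bigl(\sigma_w^2\Lambda^l,\;
\sigma_c^2\gamma_A(\Lambda^l+\Xi^l)\odot\dot\psi(\Lambda^l)\bigr)
+\batchm\bigl(\sigma_w^2\Xi^l,\psi(\Lambda^l)\bigr).
\end{align*}
Here, for $l\ge1$ and $u\sim N(0,K^l)$,
\[
\Lambda^l=\E[\sigma_2(u)\sigma_2(u)^T],\qquad
\dot\Lambda^l=\E[\dot\sigma_2(u)\dot\sigma_2(u)^T],\qquad
\Xi^l=\dot\Lambda^l\odot\Theta^l.
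\]
\end{theorem}

\noindent Splitting $\gamma_A(\Lambda^l+\Xi^l)$ by linearity gives the four terms
of \citet[Theorem 3.8]{cob}.

\begin{corollary}[Variants of GAT*]\label{cor:gat}
Theorem~\ref{th:gat} holds with any combination of the following changes.
\begin{enumerate}
\item[(a)] If the first layer is $F^1=\sigma_wW^1X/\sqrt{d_0}$, start from
$K^1=\Theta^1=\sigma_w^2X^TX/d_0$.
\item[(b)] If $c_1^{l,h}=c_2^{l,h}=\sqrt2\,c^{l,h}$ for a single parameter vector
$c^{l,h}$, use $\gamma_A(\Omega)=J_A
\begin{psmallmatrix}\Omega&\Omega\\ \Omega&\Omega\end{psmallmatrix}J_A^T$.
\item[(c)] If each head has a bias, so that
\[
F^l=\frac1{\sqrt H}\sum_{h=1}^H
\Bigl(\frac{\sigma_w}{\sqrt{d_{l-1}}}W^{l,h}G^{l-1}+\sigma_bb^{l,h}\one^T\Bigr)
\sigma_1(M^{l,h}),
\]
replace the argument $\sigma_w^2\Lambda^l$ of $\batchm$ by
$\sigma_w^2\Lambda^l+\sigma_b^2$.
\end{enumerate}
\end{corollary}

\noindent The theorem and the corollary are proved in \ref{app:gat}.

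\subsection{Graph Regression and Classification}
Given finitely many graphs, apply Theorem~\ref{th:gnn} or \ref{th:skip} to their
disjoint union, with $A$ block diagonal and the features concatenated. Sum pooling
replaces $F^L$ by $F^L\Pi$, where the columns of $\Pi$ indicate the nodes of each
graph. This multiplies both $\vect(F^L)$ and its Jacobian by
$\Pi^T\otimes I_{d_L}$. The pooled network therefore has GP kernel $\Pi^TK^L\Pi$
and NTK $\Pi^T\Theta^L\Pi$.

\section{Discussion \& Conclusion}
The GP kernel and the NTK are the two diagonal blocks of one limiting covariance,
that of a network and its derivative in a random direction. The terms of the NTK
recursions come from the product rule, and the Hadamard products come from the
independence of the two blocks. This is why concatenation and attention need no
further probabilistic estimates.

Like the theorems of \citet{cob}, the results here concern initialization and give
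no rate. Almost sure convergence and weight sharing between layers are treated by
\citet{yang2}. Rates, under smoothness and nondegeneracy assumptions, are given by
\citet{mosig}.

\appendix
\section{Appendix}\label{app}

\subsection{Conditionally Gaussian Vectors
(Lemmas \ref{lem:lln} and \ref{lem:mix})}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:lln}]
Call the average $\widehat Q$ and the expectation $Q$. We work conditionally on
$\widehat C$, on the event $C/2\preceq\widehat C\preceq2C$, whose probability tends
to one. There $\widehat C$ has the same range $V$ as $C$. By the formula for the
Gaussian density on $V$, the density of $N(0,\widehat C)$ is continuous in
$\widehat C$ and at most $2^k$ times that of $\mu=N(0,2C)$.

If $f$ is a bounded Borel function, $\frac1m\sum_if(z_i)$ has conditional variance
$O(1/m)$, and its conditional mean is continuous in $\widehat C$ by dominated
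convergence. So it tends to $\E f(z)$ in probability. The same follows for
$f\in L^1(\mu)$: truncating $f$ at height $\tau$ changes the average (in
conditional $L^1$) and $\E f(z)$ by at most $2^k\int_{|f|>\tau}|f|\,d\mu$, which
vanishes as $\tau\to\infty$. Taking for $f$ the entries of $\Phi^T\Phi$ gives
$\widehat Q\toP Q$.

If $Qa=0$, then $\E\|\Phi(z)a\|^2=0$. Hence $\Phi(\cdot)a=0$ almost everywhere on
$V$, and $\widehat Qa=0$ almost surely on our event. Applying this to a basis
shows that $\widehat Q$ vanishes on $\ker Q$. On the orthogonal complement $Q$ is
positive definite, so $\widehat Q\toP Q$ gives $\widehat Q\approx Q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Fix a vector $a$, and put $Z=e^{-a^T\widehat\Sigma a/2}$ and
$\zeta=e^{-a^T\Sigma a/2}$. For $j=1,2$,
\[
\E[Z^j]=\E\bigl[e^{i\sqrt j\,a^Ty}\bigr]\longrightarrow\zeta^j.
\]
Hence $\E(Z-\zeta)^2\to0$, and taking logarithms gives
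$a^T\widehat\Sigma a\toP a^T\Sigma a$. Polarization gives the convergence of every
entry.
\end{proof}

\subsection{NTK \& GP for the Graph Neural Network
(Theorem \ref{th:gnn})}\label{app:gnn}

\subsubsection*{Derivatives}
For a matrix $Y\in\R^{m\times n}$ computed by the network, with directional
derivative $Y'$ as in Section~\ref{idea}, put
\[
\overline Y=\concat(Y,Y'),\qquad
Q(Y)=\frac1m\overline Y^T\overline Y\in\R^{2n\times2n}.
\]
Say that $F$ has \emph{type} $(K,\Theta)$ if there is a random matrix
$\widehat C\approx K\oplus\Theta$ given which the rows of $\overline F$ are
i.i.d.\ $N(0,\widehat C)$. Throughout, $K,\Theta,P,R$ denote fixed positive
semidefinite $n\times n$ matrices.

\paragraph{Step 1: weights.}
\emph{Let $Q(Y)\approx P\oplus R$, and let
$F=(\frac{\sigma_w}{\sqrt m}WY+\sigma_bb\one^T)A^T$ with parameters $W,b$ that do
not occur in $Y$. Then $F$ has type $(K,\Theta)$, where}
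\begin{equation}\label{eq:step1}
K=A(\sigma_w^2P+\sigma_b^2)A^T,\qquad\Theta=K+\sigma_w^2ARA^T.
\end{equation}
By \eqref{eq:rules},
$F'=(\frac{\sigma_w}{\sqrt m}(WY'+W'Y)+\sigma_bb'\one^T)A^T$. The entries of
$W,W',b,b'$ are standard Gaussians, independent of each other and of
$\overline Y$. Given $\overline Y$, the rows of $\overline F$ are therefore
i.i.d.\ centered Gaussian. For $x,y\in\R^n$, $\tilde x=A^Tx$ and $\tilde y=A^Ty$,
their covariance $\widehat C$ satisfies
\[
\binom xy^{T}\widehat C\binom xy
=\frac{\sigma_w^2}{m}\|Y\tilde x+Y'\tilde y\|^2
+\frac{\sigma_w^2}{m}\|Y\tilde y\|^2
+\sigma_b^2(\one^T\tilde x)^2+\sigma_b^2(\one^T\tilde y)^2.
\]
The first two terms are the values of the quadratic form $\sigma_w^2Q(Y)$ at
$(\tilde x,\tilde y)$ and $(\tilde y,0)$. Replacing $Q(Y)$ by $P\oplus R$ turns the
sum into $x^TKx+y^T\Theta y$. All terms are nonnegative, so
$\widehat C\approx K\oplus\Theta$.

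\paragraph{Step 2: nonlinearity.}
\emph{Let $F$ have type $(K,\Theta)$ and a number of rows tending to infinity.
Then, with $u\sim N(0,K)$,}
\begin{equation}\label{eq:step2}
Q(\sigma(F))\approx\E[\sigma(u)\sigma(u)^T]\oplus
\bigl(\E[\dot\sigma(u)\dot\sigma(u)^T]\odot\Theta\bigr).
\end{equation}
Apply Lemma~\ref{lem:lln} to the rows of $\overline F$ and the row vector
$\Phi(u,v)=\bigl(\sigma(u)^T,(\dot\sigma(u)\odot v)^T\bigr)$. Under
$N(0,K\oplus\Theta)$, and also when this covariance is doubled, $u$ and $v$ are
independent and centered. So $\Phi$ is square integrable as required. The
off-diagonal blocks of $\Phi^T\Phi$ are linear in $v$ and have mean zero, and
$\E[\dot\sigma(u_i)\dot\sigma(u_j)v_iv_j]
=\E[\dot\sigma(u_i)\dot\sigma(u_j)]\Theta_{ij}$.

\paragraph{Step 3: output.}
\emph{If the output $F=F^L$ has type $(K,\Theta)$, the network has GP kernel $K$
and NTK $\Theta$.}

The characteristic function of $\vect(\overline F)$ at $a$ is
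$\E\exp(-a^T(\widehat C\otimes I_{d_L})a/2)$, and $\widehat C\toP K\oplus\Theta$.
Bounded convergence gives $\vect(F)\toD N(0,K\otimes I_{d_L})$ and
$\vect(F')\toD N(0,\Theta\otimes I_{d_L})$. By \eqref{eq:jvp} and
Lemma~\ref{lem:mix}, the second limit implies
$\widehat\Theta\toP\Theta\otimes I_{d_L}$.

\begin{proof}[Proof of Theorem~\ref{th:gnn}]
Since $X'=0$, we have $Q(X)=(X^TX/d_0)\oplus0$, so $F^1$ has type $(K^1,\Theta^1)$
by Step 1. If $F^l$ has type $(K^l,\Theta^l)$ and $l<L$, substituting
\eqref{eq:step2} into \eqref{eq:step1} shows that $F^{l+1}$ has the type given by
\eqref{eq:rec}. Step 3 finishes the proof.
\end{proof}

\subsection{NTK \& GP with Skip-Concatenate Connections
(Theorem \ref{th:skip})}\label{app:skip}
\begin{proof}
Now $Q(G^l)=\frac12Q(\sigma(F^l))+\frac12Q(F^l)$. If $F^l$ has type
$(K^l,\Theta^l)$, Step 2 for $\sigma$ and for the identity gives
\[
Q(G^l)\approx\tfrac12\bigl(\E[\sigma(u)\sigma(u)^T]+K^l\bigr)\oplus
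\Bigl(\tfrac12\bigl(\E[\dot\sigma(u)\dot\sigma(u)^T]+1\bigr)\odot\Theta^l\Bigr).
\]
Use this in place of \eqref{eq:step2} in the preceding induction.
\end{proof}

\subsection{NTK \& GP for the Graph Attention Neural Network
(Theorem \ref{th:gat})}\label{app:gat}

\subsubsection*{Derivatives}
Consider one layer, with input $G\in\R^{d\times n}$, and drop its index. Let
$S^h=\sigma_1(M^h)$, and stack the matrices $GS^h$ vertically into
$Y\in\R^{Hd\times n}$. The layer computes $F=\sigma_wWY/\sqrt{Hd}$ with
$W=\concat(W^1,\dots,W^H)$. By \eqref{eq:rules},
\begin{equation}\label{eq:T}
\overline{GS^h}=\overline G\,T_h,\qquad
T_h=\begin{pmatrix}S^h&(S^h)'\\0&S^h\end{pmatrix},
\qquad\text{so}\qquad
Q(Y)=\frac1H\sum_{h=1}^HT_h^TQ(G)T_h.
\end{equation}

\paragraph{Step 4: attention.}
\emph{If $Q(G)\approx P\oplus R$ and $H\to\infty$, then
$Q(Y)\approx P_+\oplus R_+$, where}
\[
P_+=\batchm(P,\psi(P)),\qquad
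R_+=\batchm\bigl(P,\sigma_c^2\gamma_A(P+R)\odot\dot\psi(P)\bigr)
+\batchm(R,\psi(P)).
\]
Put $p_h=\sigma_cG^Tc_1^h/\sqrt d$ and $q_h=\sigma_cG^Tc_2^h/\sqrt d$. Then
\begin{equation}\label{eq:M}
\vect(M^h)=\frac1{\sqrt2}J_A\binom{p_h}{q_h},\qquad
\vect((M^h)')=\frac1{\sqrt2}J_A\binom{p_h'}{q_h'},
\end{equation}
so $T_h=T(z_h)$ for a fixed function $T$ of $z_h=(p_h,p_h',q_h,q_h')$. The $2H$
vectors $p_h,q_h$ are the rows of a weight layer applied to $G$, with scale
$\sigma_c$, no bias and adjacency matrix $I_n$. By Step 1, the $z_h$ are
conditionally i.i.d.\ centered Gaussian with covariance $\approx C\oplus C$, where
$C=\sigma_c^2\bigl(P\oplus(P+R)\bigr)$.

Let $M,M',S,S',T$ be built in the same way from $z\sim N(0,C\oplus C)$. By
\eqref{eq:M}, $\vect(M)$ and $\vect(M')$ are independent centered Gaussians with
covariances $\sigma_c^2\gamma_A(P)$ and $\sigma_c^2\gamma_A(P+R)$. Hence
$S=\sigma_1(M)$ and $S'=\dot\sigma_1(M)\odot M'$ are square integrable, also when
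the covariance of $z$ is doubled. Now
\[
Q(Y)\approx\frac1H\sum_{h=1}^HT_h^T(P\oplus R)T_h
\approx\E\bigl[T^T(P\oplus R)T\bigr]
=\E\begin{pmatrix}S^TPS&S^TPS'\\ (S')^TPS&(S')^TPS'+S^TRS\end{pmatrix}.
\]
The first relation follows from \eqref{eq:T}, because the linear map
$B\mapsto\frac1H\sum_hT_h^TBT_h$ preserves $\preceq$ whatever the $T_h$ are. The
second is Lemma~\ref{lem:lln} with $\Phi=(P\oplus R)^{1/2}T$. The off-diagonal
blocks are linear in $M'$ and have mean zero. The diagonal blocks have means $P_+$
and $R_+$, by \eqref{eq:bm} and
\[
\E[\vect(S)\vect(S)^T]=\psi(P),\qquad
\E[\vect(S')\vect(S')^T]=\sigma_c^2\gamma_A(P+R)\odot\dot\psi(P).
\]

\begin{proof}[Proof of Theorem~\ref{th:gat}]
We have $Q(G^0)=\Lambda^0\oplus\Xi^0$. Suppose that
$Q(G^l)\approx\Lambda^l\oplus\Xi^l$. Step 4, followed by Step 1 with no bias and
adjacency matrix $I_n$, shows that $F^{l+1}$ has type
\[
\bigl(\sigma_w^2P_+,\;\sigma_w^2(P_++R_+)\bigr)=(K^{l+1},\Theta^{l+1}).
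\]
If $l+1<L$, Step 2 gives $Q(G^{l+1})\approx\Lambda^{l+1}\oplus\Xi^{l+1}$. If
$l+1=L$, Step 3 gives the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gat}]
For (a), apply Step 1 directly to $X$.

For (b), put $p_h=\sigma_cG^Tc^h/\sqrt d$. Then
$\vect(M^h)=J_A\binom{p_h}{p_h}$, and Step 4 applies with $z_h=(p_h,p_h')$,
limiting covariance $C$, and the stated $\gamma_A$.

For (c), the layer has the same form as before, with weights $\concat(W^h,b^h)$ and
with $GS^h$ replaced by $\widetilde GS^h$, where
\[
\widetilde G=\sqrt{d+1}
\begin{pmatrix}G/\sqrt d\\(\sigma_b/\sigma_w)\one^T\end{pmatrix},
\qquad
Q(\widetilde G)\approx(P+\sigma_b^2/\sigma_w^2)\oplus R.
\]
The $T_h$ do not change. So in Step 4, only the matrix $P$ standing between $T^T$
and $T$ becomes $P+\sigma_b^2/\sigma_w^2$.
\end{proof}

\end{document}
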